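# The $H_\infty$ Cost of Unknown Attack Locations in Distributed Estimation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the best $H_\infty$ level that a distributed estimator can guarantee when an unknown set of nodes, taken from a known family of $M\ge 2$ sets, behaves arbitrarily. The plant is a continuous-time linear time-invariant system of order $n$, the measurement noise is nonsingular, and the links are ideal. Uncoupled linear matrix inequalities give a level that no deterministic resilient estimator can improve on. A single observer network attains this level within a factor $O(\min\{\sqrt n,\sqrt{\log M}\})$, for every attack set and at every node that can be made resilient. In the worst case, the second term of the factor is sharp up to a constant, and the first up to $O(\sqrt{\log n})$.

## I. Introduction

An intruder who takes over a node of an observer network can corrupt the estimation algorithm itself, and the network then spreads the error. Deghat, Ugrinovskii, Shames and Langbort [1] modelled this by an input to the observer dynamics, and gave linear matrix inequalities (LMIs) sufficient for tracking that input with an $H_\infty$ guarantee. Compensation of the attack was added in [2], and biased detectors were treated in [3]. These designs allow every node to be attacked. However, they restrict the attack signals, and their error bounds grow with the energy of the unmodelled part of the attack.

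This paper asks what level of disturbance attenuation a healthy node can keep *whatever the attacked nodes do*, when their location is unknown and any deterministic estimation algorithm may be used.

The redundancy needed for such resilience has been studied both for attacked sensors [4], [5] and for Byzantine nodes [6]. Less is known about attainable performance. The closest result is due to Nakahira and Mo [7]. Their centralized discrete-time estimator uses a known bound on the disturbance energy, and its $\ell_2$ error bound contains the factor $\sqrt{\log M}$. For $k$ attacked sensors out of $N$, this factor is of order $\sqrt{k\log(N/k)}$. To our knowledge, it has not been determined whether the factor is necessary, or how close such an estimator can come to the optimum.

We consider linear time-invariant plants with nonsingular measurement noise, on arbitrary directed graphs with ideal links. With each node and attack set we associate a *cut level*, computed from ordinary $H_\infty$ filtering LMIs. There are two main results.

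- **Theorem 1.** A node that has a finite level under every admissible attack cannot do better than the cut level. One network, which needs no bound on the disturbances, attains the cut levels of all nodes that can be made resilient within the factor $\min\{4\sqrt{2n},\,23+10\sqrt{\ln M}\}$. Thus the plant order alone bounds the loss, however many nodes and attackers there are.
- **Theorem 2.** For $k$ attackers on a complete graph with $N>64k$ nodes, there are plants on which every deterministic estimator loses a factor of order at least $\min\{\sqrt{n/\ln n},\,\sqrt{k\ln(N/k)}\}$. Hence the logarithm in [7] reflects a real limitation, and the exponent of $n$ is optimal.

The bound in terms of $n$ rests on a maximal inequality that we have not found in the literature: arbitrary switching among the outputs of any number of stable strictly proper systems of order $n$ increases the $L_2$ gain by at most a factor $\sqrt{8n}$. The results concern performance rather than complexity. Our estimator is designed centrally, uses up to $M^2$ observers per node, and exchanges more signals than the network of [1].

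Section II states the problem, proves the lower bound and describes the estimator. Section III establishes its performance, Section IV treats sharpness, and Section V concludes.

*Notation:* A prime denotes transposition, $|x|$ is the Euclidean norm, and $|x|_Q=(x'Qx)^{1/2}$. All signals are locally square integrable. We write $\|u\|_T^2=\int_0^T|u|^2dt$ and $\|u\|_{Q,T}=\|Q^{1/2}u\|_T$, and $\|u\|_2$ for the $L_2$ norm over all times. For a transfer matrix $H$, the zero-state response to $u$ is $Hu$ and the $H_\infty$ norm is $\|H\|_\infty$.

## II. Formulation of the resilient estimation problem

### A. Network topology

The nodes $\mathbf V=\{1,\dots,N\}$ communicate over a fixed directed graph, without noise or delay. The set of in-neighbours of node $i$ is $\mathbf V_i$.

For $S\subset\mathbf V$ and $i\notin S$, let $R_i(S)$ consist of $i$ and all nodes that have a directed path to $i$ containing no node of $S$. The subgraph on $R_i(S)$ has a spanning tree directed towards $i$. Every edge that enters $R_i(S)$ from outside starts in $S$.

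### B. Background: $H_\infty$ filtering with known sensors

The plant and the measurements are

$$\dot x=Ax+Bw,\quad x(0)=x_0\in\mathbf R^n,\qquad y_i=C_ix+D_iw. \tag{1}$$

The vector $w$ collects all process and measurement disturbances. Errors are weighted by a fixed matrix $Q>0$. For a nonempty set $R\subset\mathbf V$, the stacked quantities are denoted by $y_R$, $C_R$, $D_R$.

**Assumption 1.** The matrix $D_{\mathbf V}$ has full row rank.

This holds if every measurement channel has some noise of its own. As in [1], the sensors may also share disturbances.

Consider the following LMI in $X=X'>0$ and $\gamma^2$:

$$\Psi(x,w):=2x'X(Ax+Bw)+x'Qx-\gamma^2|w|^2<0\quad\text{for all }(x,w)\ne0\text{ with }C_Rx+D_Rw=0. \tag{2}$$

Let $g(R)$ be the infimum of the numbers $\gamma>0$ for which (2) is feasible, with $g(R)=\infty$ if there are none. A solution of (2) defines the observer

$$\dot{\hat x}=(A-LC_R)\hat x+Ly_R,\quad \hat x(0)=0,\qquad L=(\gamma^2X^{-1}C_R'+BD_R')(D_RD_R')^{-1}. \tag{3}$$

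The next lemma is a form of the classical $H_\infty$ filtering theorem [8]. We prove the version that we need.

**Lemma 1.** Let Assumption 1 hold.

(i) If (2) holds, then $A-LC_R$ is Hurwitz and $\|Q^{1/2}(sI-A+LC_R)^{-1}(B-LD_R)\|_\infty\le\gamma$.

(ii) The number $g(R)$ is the infimum of those $\gamma>0$ for which there is a $\beta$ such that, for all $T$ and all trajectories of (1),

$$y_R=0\text{ on }[0,T]\quad\Longrightarrow\quad\|x\|_{Q,T}\le\gamma\|w\|_T+\beta|x_0|. \tag{4}$$

(iii) $g(R)<\infty$ if and only if $(A,C_R)$ is detectable.

*Proof.* Drop the subscript $R$, and put $E=DD'$ and $Z=-D'E^{-1}C$, so that $C+DZ=0$.

(i) Let $e=x-\hat x$, $\zeta=Ce+Dw$ and $w_0=w-D'E^{-1}\zeta$. Then $Ce+Dw_0=0$, and substitution of $L$ gives

$$\tfrac{d}{dt}(e'Xe)+e'Qe-\gamma^2|w|^2=\Psi(e,w)-2e'XL\zeta=\Psi(e,w_0)-\gamma^2\zeta'E^{-1}\zeta\le0 .$$

Both assertions follow.

(ii) If $y=0$, the observer (3) stays at zero and $e=x$. Hence (2) implies (4). Conversely, let (4) hold with constants $\gamma_0,\beta$, and let $\gamma_0<\gamma_1<\gamma$. We construct a solution of (2).

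Suppose that, on $[0,T]$,

$$\dot x=Ax+Bw+d,\qquad Cx+Dw=0,\qquad x(0)=0. \tag{5}$$

Fix $\tau>0$. By averaging, there is a $\theta\in[0,\tau)$ such that the sum of $|x|^2$ over the points $\theta+\nu\tau\in[0,T]$, $\nu=0,1,\dots$, is at most $\|x\|_T^2/\tau$. Cut $[0,T]$ at these points. On each piece, let $x_1$ solve $\dot x_1=(A+BZ)x_1+d$ from the zero state. Then $(x-x_1,\,w-Zx_1)$ is a trajectory of (1) with $y=0$ on that piece. Applying (4) to each piece and using Minkowski's inequality gives

$$\|x\|_{Q,T}\le\gamma_0\|w\|_T+c(\tau)\|d\|_T+\beta\tau^{-1/2}\|x\|_T ,$$

where $c(\tau)$ does not depend on $T$. Since $Q>0$, a large $\tau$ yields a constant $c_1$ such that

$$\gamma_1^2\|w\|_T^2+c_1\|d\|_T^2-\|x\|_{Q,T}^2\ge0$$

for all $T$ and all solutions of (5).

Let $W_T(\bar x)$ be the infimum of this expression over the solutions with $x(T)=\bar x$. Every $\bar x$ is reachable because $d$ is free. The function $W_T$ is the square of a quotient of a Hilbert seminorm, so it is a nonnegative quadratic form. It is nonincreasing in $T$, since a solution may first rest at zero. Hence $W_T(\bar x)\to\bar x'X_0\bar x$ with $X_0\ge0$.

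Given $(\bar x,\bar w)$ with $C\bar x+D\bar w=0$, prolong the solutions that end at $\bar x$ for a time $h$, using $d=0$ and $w=\bar w+Z(x-\bar x)$. Letting $T\to\infty$ and then $h\to0$ gives

$$2\bar x'X_0(A\bar x+B\bar w)+\bar x'Q\bar x-\gamma_1^2|\bar w|^2\le0 .$$

Therefore $X=\lambda X_0+\alpha I$ solves (2) when $1<\lambda<\gamma^2/\gamma_1^2$ and $\alpha>0$ is small.

(iii) Feasibility implies detectability by (i). Under detectability, any stable observer gives (4) with some finite $\gamma$, and (ii) applies. ∎

### C. The attack model

In [1], an attacked node runs the consensus observer

$$\dot{\hat x}{}^c_i=A\hat x^c_i+L^c_i(y_i-C_i\hat x^c_i)+K_i^c\sum_{j\in\mathbf V_i}(\hat x^c_j-\hat x^c_i)+f_i, \tag{6}$$

where $f_i$ is chosen by the attacker. We allow more freedom to both sides.

A *distributed estimator* assigns to each node $i$ a deterministic causal map, possibly nonlinear and time-varying. The map takes $y_i$ and the incoming messages, and produces an estimate $\hat x_i$ and the outgoing messages. Messages may have any dimension. The only restriction is that feedback loops be well posed.

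**Assumption 2.** Take finitely many copies of the node maps, and connect them so that each copy of node $i$ receives its message from $j\in\mathbf V_i$ from one copy of node $j$. For any signals supplied as measurements, this interconnection has a unique solution, which depends causally on those signals.

This holds, for example, for (6), and for Lipschitz state-space algorithms that transmit Lipschitz functions of their states.

The attack set $F$ is fixed in time and belongs to a known family $\mathcal F$ containing $\emptyset$. An *execution with attack set $F$* consists of a trajectory of (1) and of network signals such that every node outside $F$ obeys its map. Nothing is required of the nodes in $F$, so no detector located there is trusted.

Let $\mathcal F_i=\{F\in\mathcal F:i\notin F\}$ and $M_i=|\mathcal F_i|$. For $F\in\mathcal F_i$, the *level* $\gamma_i(F)$ is the infimum of those $\gamma>0$ for which there is a $\beta$ such that

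$$\|x-\hat x_i\|_{Q,T}\le\gamma\|w\|_T+\beta|x_0| \tag{7}$$

for all $T$ and all executions with attack set $F$. The attack does not appear on the right-hand side. Node $i$ is *resilient* if $\gamma_i(F)<\infty$ for all $F\in\mathcal F_i$.

**Problem 1.** Find a distributed estimator that makes each node resilient whenever this is possible, with levels $\gamma_i(F)$ as small as possible.

Define the *cut level*

$$\underline\gamma_i(F)=\max_{\tilde F\in\mathcal F_i}g\big(R_i(F\cup\tilde F)\big). \tag{8}$$

The following lemma is a quantitative version of the indistinguishability arguments of [9] and [6].

**Lemma 2.** Under Assumptions 1 and 2, a resilient node $i$ has $\gamma_i(F)\ge\underline\gamma_i(F)$ for every $F\in\mathcal F_i$.

*Proof.* Fix $\tilde F\in\mathcal F_i$, and put $S=F\cup\tilde F$, $R=R_i(S)$ and $U=\mathbf V\setminus(R\cup S)$. No edge leads from $U$ to $R$. Take a trajectory $(x,w)$ with $y_R=0$ on $[0,T]$. Continue it with $w=Zx$, as in Lemma 1, so that $y_R=0$ at all times.

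Form an interconnection with one copy of each node of $R\cup S$ and two copies $U^1,U^2$ of $U$, as follows.

- The nodes of $U^1\cup(S\setminus F)$ receive the measurements of $(x,w)$, and take messages originating in $U$ from $U^1$.
- The nodes of $U^2\cup F$ receive zero measurements, and take such messages from $U^2$.
- The nodes of $R$ receive zero measurements.

Consider the solution of this interconnection. On $R\cup(S\setminus\tilde F)\cup U^2$ it is an execution with attack set $\tilde F$, $x_0=0$ and $w=0$, because $S\setminus\tilde F\subset F$. Since $\gamma_i(\tilde F)<\infty$, it follows that $\hat x_i=0$.

On $R\cup(S\setminus F)\cup U^1$ it is an execution with attack set $F$ and trajectory $(x,w)$. Here the error at node $i$ equals $x$. Thus any constants valid in (7) are valid in (4), and Lemma 1(ii) gives $\gamma_i(F)\ge g(R)$. ∎

The attacked nodes in this proof only run their own algorithms on false data, and only $[0,T]$ matters. In the network (6), this amounts to inputs $f_j$ of finite energy, which are admissible in [1].

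By Lemmas 1 and 2, node $i$ can be resilient only if

$$(A,\,C_{R_i(F\cup\tilde F)})\ \text{ is detectable for all }F,\tilde F\in\mathcal F_i. \tag{9}$$

For at most $k$ attackers, this is the continuous-time counterpart of the necessary condition in [6, Theorem 2].

### D. The proposed estimator

Fix $\varepsilon>0$. Carry out the following steps for every node $i$ satisfying (9) and every set $S=F\cup\tilde F$ with $F,\tilde F\in\mathcal F_i$.

1. Solve (2) for $R=R_i(S)$ and $\gamma=g(R)+\varepsilon$. Partition the gain in (3) so that $Ly_R=\sum_{j\in R}L_jy_j$.
2. Choose a spanning tree of $R$ directed towards $i$. Each node $j\in R$ adds $L_jy_j$ to the signals received from its children, and sends the sum to its parent if it has one.
3. Node $i$ uses its own sum in place of $Ly_R$ in (3). Denote the resulting estimate by $\hat x^S$.

The messages for different pairs $(i,S)$ are kept separate. Assumption 2 holds by induction along each tree. If $S$ contains the attack set, then the tree contains no attacked node, and $\hat x^S$ is exactly the estimate (3).

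Node $i$ combines these estimates by one of two rules.

*Selection rule.* For each $F\in\mathcal F_i$, take the smallest ball in the norm $|\cdot|_Q$ that contains the points $\hat x^{F\cup\tilde F}(t)$, $\tilde F\in\mathcal F_i$. Let $\hat x_i(t)$ be the centre of the smallest of these balls, with ties broken in a fixed order. This is a variant of the multi-observer rule of [5].

*Averaging rule.* Define the residuals

$$r_F(t)=\max_{\tilde F\in\mathcal F_i}\|\hat x^F-\hat x^{F\cup\tilde F}\|_{Q,t}.$$

Let $\lambda(t)$ be the least element of $\{0\}\cup\{2^j:j\in\mathbf Z\}$ that is at least $\min_Fr_F(t)$. Let $\hat x_i(t)$ be the mean of $\hat x^F(t)$ over the *active* sets, namely those with $r_F(t)\le\lambda(t)$. Averaging over unrefuted observers is the idea of [7]. The doubling threshold removes the need to know the disturbance energy.

## III. Performance of the estimator

The selection rule may follow a different observer at each instant, so we must bound the $L_2$ norm of a pointwise maximum of errors. The direct estimate loses a factor $\sqrt{M_i}$. The next lemma removes this dependence.

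Its proof uses the linearization and duality method of Kolmogorov, Seliverstov and Plessner [10], together with a Hankel operator estimate related to the comparison of peak and RMS gains in [11]. We also use the Hardy–Littlewood maximal theorem [12]: for $v\in L_2(\mathbf R)$, the function

$$v^\star(t)=\sup_{h>0}\frac1h\int_{t-h}^t|v(\sigma)|\,d\sigma$$

satisfies $\|v^\star\|_2\le2\|v\|_2$.

**Lemma 3 (maximal inequality).** Let $H_1,\dots,H_M$ be strictly proper real transfer matrices of the same size. Suppose each has a stable realization of order at most $n$ and $\|H_a\|_\infty\le\gamma$. Then, for all $w\in L_2[0,\infty)$,

$$\int_0^\infty\max_a|(H_aw)(t)|^2dt\le8n\gamma^2\|w\|_2^2 .$$

*Proof.* We may take $\gamma=1$. Let $h_a$ be the impulse response of $H_a$, extended by zero to negative times, and let $\chi_a$ be the characteristic polynomial of its realization. Let $\mathcal K_a\subset L_2[0,\infty)$ be the space of real scalar solutions of $\chi_a(d/dt)u=0$. Define

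$$\rho_a(t)=\max\{u(t)^2:\ u\in\mathcal K_a,\ \|u\|_2\le1\}.$$

This is the sum of the squares of an orthonormal basis of $\mathcal K_a$, so $\int_0^\infty\rho_a\,dt\le n$. A left shift maps $\mathcal K_a$ into itself without increasing norms, so $\rho_a$ is nonincreasing.

Put $G_{ab}(t)=\int h_a(t+\sigma)h_b(\sigma)'d\sigma$. We claim that, for every $b$, its spectral norm satisfies

$$\|G_{ab}(t)\|\le\rho_a(t/2),\qquad t\ge0. \tag{10}$$

Let $\xi(t)=p'G_{ab}(t)q$ for unit vectors $p,q$. On $[0,\infty)$, the function $\xi$ belongs to $\mathcal K_a$. On the whole line, its Fourier transform is $p'H_a(j\omega)H_b(j\omega)^*q$, which has modulus at most one. Hence the operator

$$(\Gamma u)(\tau)=\int_0^\infty\xi(\tau+\sigma)u(\sigma)\,d\sigma$$

is a contraction on $L_2[0,\infty)$ with range in $\mathcal K_a$. It follows that $|(\Gamma u)(\tau)|\le\rho_a(\tau)^{1/2}\|u\|_2$ for all $u$. In other words, $\xi(\tau+\cdot)$ has norm at most $\rho_a(\tau)^{1/2}$ in $L_2[0,\infty)$. This function also belongs to $\mathcal K_a$. Evaluating it at $\tau$ gives $|\xi(2\tau)|\le\rho_a(\tau)$, which proves (10).

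Now fix any measurable choice of index $a(t)$, and define $(\mathcal Tu)(t)=(h_{a(t)}*u)(t)$ on $L_2(\mathbf R)$. It suffices to show that $\|\mathcal T\|^2\le8n$. By Fubini's theorem, the identity $G_{ab}(-t)=G_{ba}(t)'$ and (10),

$$\|\mathcal T^*v\|_2^2=2\iint_{\sigma<t}v(t)'G_{a(t)a(\sigma)}(t-\sigma)v(\sigma)\,d\sigma\,dt\le2\int|v(t)|\int_0^\infty\rho_{a(t)}(\tau/2)\,|v(t-\tau)|\,d\tau\,dt .$$

The kernel $\tau\mapsto\rho_{a(t)}(\tau/2)$ is nonincreasing and has integral at most $2n$. Writing it as a superposition of indicators of intervals $[0,h]$ shows that the inner integral is at most $2n\,v^\star(t)$. Therefore

$$\|\mathcal T^*v\|_2^2\le4n\|v\|_2\|v^\star\|_2\le8n\|v\|_2^2. \qquad ∎$$

The corresponding estimate for the averaging rule holds for arbitrary incoming messages.

**Lemma 4.** Under the averaging rule, for every $F\in\mathcal F_i$ and $T>0$,

$$\|\hat x_i-\hat x^F\|_{Q,T}\le\big(11+5\sqrt{\ln M_i}\big)\,r_F(T).$$

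*Proof.* The residuals are continuous and nondecreasing, and vanish at $t=0$. Comparison with $\hat x^{F_1\cup F_2}$ gives

$$\|\hat x^{F_1}-\hat x^{F_2}\|_{Q,t}\le r_{F_1}(t)+r_{F_2}(t). \tag{11}$$

Let $r(t)$ be the least residual. Put $t_*=\max\{t\le T:r(t)=0\}$, and let $u_*$ be the estimate of a set whose residual vanishes at $t_*$. By (11), $\hat x_i=u_*$ on $[0,t_*]$. If $t_*=T$, the lemma follows from (11).

Otherwise $\lambda(T)=2^J<2r_F(T)$ for some integer $J$. For $j\le J$, put $t_j=\max\{t\le T:r(t)\le2^j\}$. Let $u_j$ be the estimate of a set whose residual at $t_j$ is at most $2^j$. The intervals $(t_{j-1},t_j]$ partition $(t_*,T]$.

On $(t_{j-1},t_j]$ the threshold equals $2^j$. Thus sets can only cease to be active, and the set defining $u_j$ stays active. Number the active sets in reverse order of leaving, starting with that one. While the $\nu$th set is active, at least $\nu$ sets are active. Convexity and (11) give

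$$\int_{t_{j-1}}^{t_j}|\hat x_i-u_j|_Q^2\,dt\le\sum_{\nu=2}^{M_i}\frac{4^{j+1}}{\nu}\le4^{j+1}\ln M_i .$$

Let $u$ equal $u_*$ on $[0,t_*]$ and $u_j$ on $(t_{j-1},t_j]$. Summation over $j$ yields $\|\hat x_i-u\|_{Q,T}\le\frac4{\sqrt3}2^J\sqrt{\ln M_i}$. Moreover,

$$u-u_J=\mathbf 1_{[0,t_*]}(u_*-u_J)+\sum_{j<J}\mathbf 1_{(t_*,t_j]}(u_j-u_{j+1}).$$

By (11), $\|u-u_J\|_{Q,T}\le2^J+\sum_{j<J}3\cdot2^j=4\cdot2^J$, and $\|u_J-\hat x^F\|_{Q,T}\le2^J+r_F(T)$. Add the three bounds and use $2^J<2r_F(T)$. ∎

Put

$$\kappa_i=\min\big\{4\sqrt{2n},\ 23+10\sqrt{\ln M_i}\big\}.$$

Let node $i$ use the selection rule if the first number is the smaller one, and the averaging rule otherwise.

**Theorem 1.** Let Assumption 1 hold, and let the directed graph and the family $\mathcal F$ be arbitrary.

(i) For any distributed estimator satisfying Assumption 2, a resilient node $i$ satisfies (9), and $\gamma_i(F)\ge\underline\gamma_i(F)$ for all $F\in\mathcal F_i$.

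(ii) For each $\varepsilon>0$, the estimator of Section II-D achieves

$$\gamma_i(F)\le\kappa_i\big(\underline\gamma_i(F)+\varepsilon\big)<\infty$$

simultaneously for all nodes $i$ satisfying (9) and all $F\in\mathcal F_i$.

*Proof.* Part (i) follows from Lemmas 1 and 2.

For (ii), consider an execution with attack set $F$, and put $\gamma=\underline\gamma_i(F)+\varepsilon$. Let $S$ range over the sets $F\cup\tilde F$ with $\tilde F\in\mathcal F_i$. None of the estimates $\hat x^S$ is affected by the attack. By Lemma 1(i), $Q^{1/2}(x-\hat x^S)$ is the sum of $H_Sw$ and an exponentially decaying response to $x_0$. Here $H_S$ is strictly proper, has a stable realization of order $n$, and satisfies $\|H_S\|_\infty\le\gamma$.

For the selection rule, let $e_{\max}(t)=\max_S|x(t)-\hat x^S(t)|_Q$. The ball belonging to $F$ has radius at most $e_{\max}(t)$, and hence so does the selected ball. If the selected ball belongs to $\hat F$, it contains $\hat x^{\hat F\cup F}(t)$, which lies within $e_{\max}(t)$ of $x(t)$. Therefore $|x-\hat x_i|_Q\le2e_{\max}$. Lemma 3, applied to $w$ truncated at $T$, gives

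$$\|x-\hat x_i\|_{Q,T}\le2\sqrt{8n}\,\gamma\|w\|_T+\beta|x_0|$$

for a constant $\beta$.

For the averaging rule, let $\Delta=\max_S\|x-\hat x^S\|_{Q,T}$, so that $\Delta\le\gamma\|w\|_T+\beta|x_0|$ for a constant $\beta$. Then $\|x-\hat x^F\|_{Q,T}\le\Delta$ and $r_F(T)\le2\Delta$. Lemma 4 gives $\|x-\hat x_i\|_{Q,T}\le(23+10\sqrt{\ln M_i})\Delta$. ∎

Theorem 1 also provides an attack detector for a stable network (6) running alongside our estimator. By linearity, $\hat x_i^c=x-e_i^0+b_i$, where $e_i^0$ is the attack-free error and $b_i$ is the bias caused by the inputs $f_j$. The residual $\eta_i=\hat x_i^c-\hat x_i$ satisfies

$$\eta_i-b_i=(x-\hat x_i)-e_i^0 .$$

Thus a healthy node satisfying (9) tracks the bias that reaches it. The $L_2$ tracking error is bounded in terms of $w$ and $x_0$ alone, with no model of the attack inputs.

## IV. Sharpness of the bound

Let $\mathcal F$ now consist of all sets of at most $k$ nodes, so that $\ln M_i\le k\ln(eN/k)$. We construct a plant that emits $m$ pulses of unknown signs. Any two attack hypotheses can be told apart at the cost of one missed pulse, yet an estimator facing all of them misses every pulse.

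The adversary follows the mistake-tree pattern of online learning [13], and the sensors imitate the secret sharing scheme of [14]. We first generate the pulses with few states.

**Lemma 5.** There is an absolute constant $c_0$ such that, for every integer $m\ge1$ and $\delta=\frac12m^{-3/2}$, the following objects exist:

- strictly proper scalar transfer functions $P_1,\dots,P_m$ with $\|P_l\|_\infty\le2$ and a common Hurwitz denominator of degree $p\le c_0m\ln(2m)$;
- a $C^1$ function $\phi$ supported in $[0,1]$ with $\|\phi\|_2=1$;
- a smooth function $\psi$ with compact support in $(0,\infty)$ and $\|\psi\|_2\le2$, and a time $t_0\ge0$.

They satisfy $\|P_l\psi-\phi_l\|_2\le\delta$ for all $l$, where $\phi_l(t)=\phi(t-t_0-l)$.

*Proof.* Put $q=\lceil\log_2(4/\delta)\rceil\ge3$, $\Omega=16q$ and $p=6m\Omega$. The convolution of $q$ copies of $q\mathbf 1_{[0,1/q]}$ is supported in $[0,1]$ and has integral one, so its $L_2$ norm is at least one. Let $\phi$ be its normalization. Its Fourier transform satisfies $|\hat\phi(\omega)|\le(2q/|\omega|)^q$. Hence the part of $\phi$ at frequencies $|\omega|>8q$ has norm at most $\sqrt2\,4^{-q}$.

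Let $W$ be the Butterworth filter of order $p$. It is stable, has a constant numerator, and satisfies $|W(j\omega)|^2=(1+(\omega/\Omega)^{2p})^{-1}$. Define

$$P_l(s)=W(s)\sum_{\nu=0}^{p-1}\frac{(-ls)^\nu}{\nu!}.$$

Taylor's theorem gives, at every nonzero frequency,

$$|P_l(j\omega)-W(j\omega)e^{-jl\omega}|\le\Big(\frac\Omega{|\omega|}\Big)^p\frac{(m|\omega|)^p}{p!}\le\Big(\frac{em\Omega}p\Big)^p\le2^{-p}.$$

In particular, $\|P_l\|_\infty\le2$.

Let $\psi_0\in L_2(\mathbf R)$ have Fourier transform $\overline{W(j\omega)}\hat\phi(\omega)$, so that $\|\psi_0\|_2\le1$. Since $1-|W(j\omega)|^2\le4^{-p}$ for $|\omega|\le8q$,

$$\|P_l\psi_0-\phi(\cdot-l)\|_2\le2^{-p}+4^{-p}+\sqrt2\,4^{-q}\le3\delta/4 .$$

Approximate $\psi_0$ within $\delta/8$ by a smooth function of compact support, and shift it to the right by a sufficiently large $t_0$. ∎

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $k\ge1$ and $N>64k$. Let the graph be complete, and let $\mathcal F$ consist of all sets of at most $k$ nodes. Then there are a stable plant (1) of order $n$ satisfying Assumption 1, and a weight $Q>0$, such that $\underline\gamma_N(F)\le1$ for all $F\in\mathcal F_N$, while every distributed estimator satisfying Assumption 2 has

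$$\max_{F\in\mathcal F_N}\gamma_N(F)\ge c\,\min\Big\{\sqrt{n/\ln n},\ \sqrt{k\ln(N/k)}\Big\}.$$

*Proof.* Put $h=\lfloor(N-1)/k\rfloor\ge64$. Let $m$ be the largest positive integer such that

$$3c_0m\ln(2m)\le n,\qquad 2^m\le h^{k/6}.$$

If there is no such integer, then $n$ is bounded by an absolute constant. In that case take $\dot x=-x+w_0$, with sensors that measure only their own noise, and scale $Q$ so that the cut levels equal one. Lemma 2 then proves the claim for small $c$.

Otherwise $m$ is at least a constant multiple of $\min\{n/\ln n,\,k\ln(N/k)\}$. It suffices to construct a plant whose cut levels are at most $4$ and for which $\max_F\gamma_N(F)\ge\sqrt m/6$. Dividing $Q$ by $16$ then completes the proof.

*Step 1: attack sets.* Choose $k$ disjoint groups of $h$ nodes among $1,\dots,N-1$. There are $h^k$ sets containing one node from each group. Each of them shares at least $k/3$ nodes with at most $2^kh^{2k/3}$ such sets. Greedy selection therefore gives at least $(h/8)^{k/3}\ge h^{k/6}$ sets whose pairwise intersections have fewer than $k/3$ nodes.

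Label $2^m$ of them as $F_a$, with $a\in\{-1,1\}^m$. The union of any three has more than $2k$ nodes.

*Step 2: the plant.* Introduce scalar disturbances $w_a$ and fix distinct real numbers $\theta_a$. Consider the signals

$$z=\sum_a\sum_{l=1}^ma_lP_lw_a,\qquad P_l\sum_aw_a,\qquad P_l\sum_a\theta_aw_a\qquad(l=1,\dots,m).$$

The first is the output of a system of order $p$ in observer canonical form. Each of the other two families is generated by one single-input system of order $p$ in controller canonical form. All these signals are therefore linear functions of the state of a stable plant of order $3p\le n$, and we use the same symbols for those functions when $x_0\ne0$. Add decoupled stable states to reach order $n$.

Define $Q$ by $x'Qx=z^2+\alpha^2|x|^2$, where $\alpha>0$ will be small.

*Step 3: the sensors.* Introduce scalar disturbances $v_1,\dots,v_m$. Let $S$ range over the subsets of $\{1,\dots,N-1\}$ with $2k$ elements. Each $S$ contains at most two of the sets $F_a$. If it contains at most one, put $\sigma_S=z$.

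If $S$ contains $F_b$ and $F_{\tilde b}$, let $\tau$ be the first index at which $b$ and $\tilde b$ differ. Let $\ell$ be the affine function with $\ell(\theta_b)=b_\tau$ and $\ell(\theta_{\tilde b})=\tilde b_\tau$, and put

$$\sigma_S=\Big(z-P_\tau\sum_a\ell(\theta_a)w_a+v_\tau,\ \ (w_a)_{a\ne b,\tilde b}\Big).$$

This is a linear function of the state and the disturbances.

For each $S$, every node $j\notin S$ measures

$$y_{j,S}=\sigma_S+\alpha^{-1}(\mu_{j,S}-\bar\mu_S)+\alpha\bar\mu_S .$$

The $\mu_{j,S}$ are further disturbances, and $\bar\mu_S$ is their mean over $j\notin S$. The vector $w$ collects all $w_a$, $v_l$ and $\mu_{j,S}$. The map from the $\mu_{j,S}$ to the measurements is invertible, so Assumption 1 holds.

*Step 4: the cut levels.* Any union of two sets in $\mathcal F_N$ lies in some $S$, and the graph is complete. By Lemma 1(ii), it suffices to verify (4) with $\gamma=4$ for $R=\mathbf V\setminus S$.

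If these measurements vanish on $[0,T]$, averaging over $j\notin S$ gives $\sigma_S=-\alpha\bar\mu_S$. When $\sigma_S=z$, this gives $\|z\|_T\le\alpha\|w\|_T$. In the other case, $\|w_a\|_T\le\alpha\|w\|_T$ for $a\ne b,\tilde b$. Consequently $z$ differs from the zero-state signal

$$P_\tau(b_\tau w_b+\tilde b_\tau w_{\tilde b})-v_\tau$$

by a term of norm $O(\alpha)\|w\|_T+O(|x_0|)$. The displayed signal has norm at most $2\|w_b\|_T+2\|w_{\tilde b}\|_T+\|v_\tau\|_T\le3\|w\|_T$.

The matrices $A$ and $B$ do not depend on $\alpha$, and $A$ is Hurwitz. Hence $\|x\|_{Q,T}\le(3+O(\alpha))\|w\|_T+O(|x_0|)$. For small $\alpha$, all cut levels are at most $4$.

*Step 5: the attacks.* For each sign vector $a$ we define an execution with attack set $F_a$. Take $x_0=0$, $w_a=\psi$, $w_b=0$ for $b\ne a$, and

$$v_\tau=-\sum_{l\ne\tau}a_l(P_l\psi-\phi_l),\qquad\tau=1,\dots,m.$$

Then $z=z^a:=\sum_la_lP_l\psi$, and $\sum_\tau\|v_\tau\|_2^2\le m^3\delta^2=1/4$.

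Define signals $\tilde\sigma_S$ as follows.

- If $S$ contains no labelled set, let $\tilde\sigma_S=0$.
- If it contains only $F_b$, let $\tilde\sigma_S=z^b$.
- If it contains $F_b$ and $F_{\tilde b}$, with first difference at $\tau$, let $\tilde\sigma_S=\big(\sum_{l\ne\tau}d_l\phi_l,\ 0\big)$, where $d$ is the member of $\{b,\tilde b\}$ with $d_\tau=a_\tau$.

If $F_a\subset S$, then $\tilde\sigma_S=\sigma_S$, and we set $\mu_{j,S}=0$ for all $j\notin S$. Otherwise choose $j_0\in F_a\setminus S$. Set $\mu_{j,S}=\alpha(\tilde\sigma_S-\sigma_S)$ for $j\ne j_0$, and choose $\mu_{j_0,S}$ so that $\bar\mu_S=0$.

In both cases, every healthy node outside $S$ measures $y_{j,S}=\tilde\sigma_S$. The signals $\tilde\sigma_S-\sigma_S$ have finite energy and do not depend on $\alpha$. For small $\alpha$, therefore, $\|w\|_2<3$ in all $2^m$ executions.

Let the attacked nodes run their prescribed maps with $\tilde\sigma_S$ in place of $y_{j,S}$. By Assumption 2, $\hat x_N$ is then a causal function of the signals $\tilde\sigma_S$, and this function is the same for all $a$.

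*Step 6: the error.* The sign $a_\tau$ affects the signals $\tilde\sigma_S$ only through pulses $\phi_l$ with $l>\tau$, which vanish before $t_0+\tau+1$. Let $\hat z$ be the linear function $z$ evaluated at $\hat x_N$. Then $\hat z$ does not depend on $a_\tau$ on $[t_0+\tau,\,t_0+\tau+1]$. Averaging over all $a$ gives

$$2^{-m}\sum_a\int_{t_0+\tau}^{t_0+\tau+1}(\hat z-a_\tau\phi_\tau)^2dt\ge1,\qquad\tau=1,\dots,m.$$

Put $T=t_0+m+1$. For some $a$ we have $\|\hat z-\sum_la_l\phi_l\|_T\ge\sqrt m$, and so

$$\|x-\hat x_N\|_{Q,T}\ge\|z-\hat z\|_T\ge\sqrt m-m\delta\ge\sqrt m/2 .$$

Since $x_0=0$ and $\|w\|_2<3$, it follows that $\gamma_N(F_a)\ge\sqrt m/6$. ∎

The loss in Theorem 2 is caused by real-time operation. If the estimate on $[0,T]$ may be produced after time $T$, the selection rule can be applied with $\|\cdot\|_{Q,T}$ in place of $|\cdot|_Q$. The argument in Theorem 1 then gives the factor $2$ for every plant.

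The example uses disturbances shared between sensors, but the bound $c\sqrt{k\ln(N/k)}$ does not need them if the plant order is unrestricted. Pass every disturbance through a filter $1/(1+s/\omega_0)$ included in the plant, and add a small private noise to each measurement channel. Step 4 still applies, because the filter has unit gain. The disturbances of Step 5 are produced by the inputs $w+\dot w/\omega_0$, whose norms are below $3$ for large $\omega_0$.

## V. Conclusion

For linear time-invariant plants with nonsingular measurement noise and ideal links, the best $H_\infty$ level of a resilient node is determined by cut LMIs up to the factor $\min\{4\sqrt{2n},\,23+10\sqrt{\ln M_i}\}$. One observer network achieves this for all attack sets, without trusting any part of an attacked node. In the worst case, the dependence on $M_i$ has the optimal order, and the dependence on $n$ has the optimal exponent.

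A factor of order $\sqrt{\ln n}$ remains between the two bounds. Closing this gap, finding the dependence on $n$ when the sensors share no disturbances, and reducing the size of the observer bank are left open.
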